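# Exact Light-Traffic Analysis of the SINR Meta Distribution and Age of Information in Poisson Networks with Interacting Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a static Poisson bipolar network with Rayleigh fading, Bernoulli updates of rate $\xi$, initially empty infinite buffers, and ALOHA access probability $p$. Yang, Xu, Wang, Feng and Quek approximated the distribution of the link success probability by a fixed-point equation, assuming that the queues evolve independently. We remove this assumption and obtain exact results as $\xi\to0$, with the density and all other parameters arbitrary but fixed. For $p<1$ we prove that: *i*) the success probability has an expansion to every order in $\xi$; *ii*) an explicit formula gives its distribution function with uniform error $O(\xi^{1-\epsilon})$, whereas the uniform error of the fixed point tends to a positive constant; and *iii*) the logarithm of the fraction of unstable links is asymptotic to $-\kappa^{-1}\ln(1/\xi)\ln\ln(1/\xi)$, for a geometric constant $\kappa$. For $p=1$, that fraction is asymptotic to an explicit multiple of $\xi^{3/\alpha}$, where $\alpha$ is the path loss exponent. For $p<1$ we also determine the average age of information under preemptive last-come-first-serve up to $O(\xi^2)$.

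## I. Introduction

The age of information (AoI) [2] of a wireless link depends on how often its transmissions succeed. In a shared spectrum, this depends on which neighbors are backlogged, and their backlogs depend on the link in return. This paper resolves that feedback in light traffic without decoupling the queues.

### A. Background and Motivation

The law of the success probability across links is called the SINR meta distribution [3]. For networks with queues it has mainly been studied in two ways.

The first compares the network with dominant or favorable systems, in which interferers always have packets or never retransmit. This yields bounds on the AoI [5]. It also yields separate sufficient and necessary conditions for $\varepsilon$-stability, which asks that at most a fraction $\varepsilon$ of the queues be unstable [4]. A two-step refinement for links without storage appears in [6], where the activities of interferers are treated as independent.

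The second decouples the queues and solves a fixed-point equation [7], [9]. The closest results to ours are those of Yang, Quek and Poor [8] and of Yang, Xu, Wang, Feng and Quek [1, Theorem 1]. They account for the effect of the typical link on its neighbors, but assume that each queue sees only the time averages of the others. Their accuracy is assessed by simulation. The exact critical rate for $\varepsilon$-stability is stated as an open question in [8].

Light-traffic expansions are classical for finite queueing systems [10]–[12]. The difficulty here is that there are infinitely many queues, the interaction has infinite range, and a positive fraction of the queues is unstable at every $\xi>0$.

### B. Approach and Summary of Results

We replace the fixed point by exact linear equations for the joint tails of the queue lengths. We solve them order by order, in the spirit of the power-series method [11], and control the remainder in the infinite random network. We also use Loynes' monotone construction [13] (applied to infinite interference networks in [14]), the dominant-system argument [15], and Kingman's martingale bound [16]. The results are as follows.

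- For $p<1$ and any density, Theorem 1 expands the true success probability to every order in $\xi$. It also gives an asymptotically exact meta distribution that needs no iteration. Corollary 1 shows that the fixed point of [1] has a different light-traffic limit.
- Theorem 2 gives the fraction of unstable links as $\xi\to0$, on the logarithmic scale for $p<1$ and with its exact constant for $p=1$. For $p<1$, links whose success probability is lowered by a fixed amount are just as rare on that scale. Corollary 2 gives the corresponding small-$\varepsilon$ answer to the question in [8].
- Theorem 3 gives, for $p<1$, the leading interference term of the average AoI under last-come-first-serve with preemption (LCFS-PR). It also records that the network AoI under first-come-first-serve (FCFS) is always infinite.

The linear equations hold at every load, but our solution of them is informative only for small $\xi$. Constants may depend on all the other parameters, and we do not claim that the series converges.

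Section II describes the model and Section III contains the analysis. Section IV gives a numerical illustration and Section V concludes. The longer proofs are in the Appendix.

**Table I. Notation summary**

| Notation | Definition |
|---|---|
| $\Phi$; $\lambda$; $r$ | Set of links; density; link length |
| $\xi$; $p$; $\theta$ | Update rate; access probability; SINR threshold |
| $\beta$; $s=p\beta$ | Success probability and service rate of an isolated link |
| $g_{ji}$ | Probability that a transmission of link $j$ blocks link $i$ |
| $a_i$; $\mu_i$ | Busy probability and success probability of link $i$ |
| $h_i$ | Service rate of link $i$ when all links are busy |

## II. System Model

### A. Network Structure

The model is that of [1]. A link is a transmitter–receiver pair $z=(X,y)$ in the plane with $\|X-y\|=r$. Let $dz$ be Lebesgue measure for one endpoint times the uniform probability for the direction. The links form a Poisson process of intensity $\lambda\,dz$ with $\lambda>0$. We add a typical link $0$ with $y_0$ at the origin and call the result $\Phi$. The symbols $\mathbb P^\Phi$ and $\mathbb E^\Phi$ denote conditioning on $\Phi$. We use the Mecke formula and the probability generating functional (PGFL) of the Poisson process [17].

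Buffers are infinite and initially empty. At the start of each slot, each link receives a packet with probability $\xi\in(0,1)$. Each busy link then transmits with probability $p\in(0,1]$. The packet leaves if its SINR exceeds $\theta>0$, and otherwise stays in the buffer. The path loss exponent is $\alpha>2$. Rayleigh fading is independent across slots and transmitter–receiver pairs.

With $\rho\in(0,\infty]$ the ratio of transmit power to noise power, put

$$\beta=e^{-\theta r^\alpha/\rho},\quad s=p\beta,\quad g_{ji}=\frac1{1+\|X_j-y_i\|^\alpha/(\theta r^\alpha)},\quad h_i=s\prod_{j\ne i}(1-pg_{ji}).$$

Almost surely $\sum_{j\ne i}g_{ji}<\infty$ and $h_i>0$ for all $i$. We write $g_{z0}$ and $g_{0z}$ for the same quantities between link $0$ and an arbitrary link $z$.

### B. Age of Information

The age $A_0(t)$ is $t$ minus the generation slot of the freshest packet delivered on link $0$ before slot $t$. The average AoI of the link is the long-run mean of $A_0(t)$ over all slots. Its peak AoI is the long-run mean over delivery slots. The network metrics $A^{\rm ave}$ and $A^{\rm p}$ are their expectations. Subscripts F and L stand for FCFS and LCFS-PR. Preempted packets are kept, so both disciplines have the same queue lengths.

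### C. Spatially Interacting Queues

Given the set of transmitting links, their successes are independent. Link $i$ succeeds with probability $\beta\prod_j(1-g_{ji})$, the product being over the other transmitting links.

We may therefore build the network from independent Bernoulli variables. These are the arrivals $B_{i,t}$, of mean $\xi$, and the *marks* $\nu_{i,t}$, $w_{i,t}$, $b_{ji,t}$, of means $p$, $\beta$, $g_{ji}$. Let $Q_{i,t}$ be the queue length after arrivals and let $\zeta_{i,t}=\mathbb 1\{Q_{i,t}>0\}$. Then

$$Q_{i,t+1}=(Q_{i,t}-O_{i,t})^++B_{i,t+1},\qquad O_{i,t}=\nu_{i,t}w_{i,t}\prod_{j\ne i}(1-b_{ji,t}\nu_{j,t}\zeta_{j,t}).\tag{1}$$

We call $\{O_{i,t}=1\}$ an *opportunity* for link $i$. Each product has finitely many factors different from one. The recursion is nondecreasing in the queue lengths and in the arrivals.

Setting every $\zeta_{j,t}$ to one gives i.i.d. opportunities $\hat O_{i,t}\le O_{i,t}$ of mean $h_i$. The queues they serve are the dominant queues $\hat Q_{i,t}\ge Q_{i,t}$.

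## III. Analysis

Throughout, $C$ denotes constants that do not depend on $\xi$.

### A. Preliminaries

Start the network empty in slot $-T$ and let $T\to\infty$. The queue lengths increase to a solution of (1) with values in $\{0,1,\dots,\infty\}$. From now on $Q$ denotes this solution, and $\hat Q$ is defined likewise. Given $\Phi$, both are stationary and ergodic, being shift-covariant functions of an i.i.d. sequence. Define

$$a_i=\mathbb E^\Phi\zeta_i,\qquad \mu_i=\frac\beta{a_i}\,\mathbb E^\Phi\Big[\zeta_i\prod_{j\ne i}(1-pg_{ji}\zeta_j)\Big],\qquad F_\theta(u)=\mathbb P(\mu_0\le u).\tag{2}$$

The event $\{Q_{i,t}=\infty\}$ is shift invariant, so it has probability zero or one given $\Phi$. In the second case link $i$ is *unstable*.

**Lemma 1.** *In the initially empty network, the fraction of successful transmissions of link $i$ converges almost surely to $\mu_i$. A stable link has $pa_i\mu_i=\xi$ and $a_i<1$. An unstable link has $a_i=1$ and $p\mu_i\le\xi$. Hence the fraction of unstable links is $F_\theta(\xi/p)$. Moreover, for every $U\subset\Phi\setminus\{i\}$,*

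$$\xi\ge s\prod_{j\in U}(1-pg_{ji})\cdot\Big(a_i-\sum_{j\notin U\cup\{i\}}g_{ji}a_j\Big),\tag{3}$$

*and $\xi\le a_i\le\xi/h_i$.*

*Proof.* At time $t\ge T$, the network started at $0$ lies between the network started at $t-T$ and $Q_t$. Apply the ergodic theorem and let $T\to\infty$. For each $j$ and $n$, the slots in which $\min(Q_j,n)$ differs between the initially empty and stationary networks have density zero. The same holds for $O_i$, because the slots with $b_{ji,t}=1$ for some $j$ outside a finite set $J$ have density at most $\sum_{j\notin J}g_{ji}$.

Transmissions and deliveries therefore have densities $pa_i$ and $pa_i\mu_i$. The latter is at most $\xi$, since the buffer starts empty. For a stable link $Q_{i,t}/t\to0$ in probability, which gives equality. A long run of slots with $\hat O_i=1$ and no arrivals empties a finite queue, so $a_i<1$.

To get (3), bound $\zeta_j$ by one in (2) for $j\in U$, and use $\prod(1-x_j)\ge1-\sum x_j$ on the other factors. The choice $U=\Phi\setminus\{i\}$ gives $a_i\le\xi/h_i$, and $\zeta_{i,t}\ge B_{i,t}$ gives $a_i\ge\xi$. ∎

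Let $k=(k_i)_{i\in\Phi}$ be a vector of nonnegative integers with finite support $S$ and sum $|k|$. Let $\mathbf 1_V$ be the indicator vector of $V$, abbreviated to $\mathbf 1_j$ or $\mathbf 1_{ij}$ for sets of one or two links. Put

$$m(k)=\mathbb P^\Phi(Q_t\ge k),\qquad m'(k)=\mathbb P^\Phi\big((Q_t-O_t)^+\ge k\big).$$

Let $\pi_S(U)$ be the probability that no link of $S\setminus U$ has an opportunity when the busy set is $S\cup U$. For finite $V$ define

$$\Gamma_S(V)=\sum_{U\subset V}(-1)^{|V\setminus U|}\pi_S(U),\qquad d_S=1-\pi_S(\emptyset).$$

These are polynomials in $p$, $\beta$ and finitely many $g_{ji}$. Finally, let $\gamma_S(j)=2$ for $j\in S$, and $\gamma_S(j)=2\sum_{i\in S}g_{ji}$ otherwise.

**Lemma 2.** *For all parameters, $|\Gamma_S(V)|\le\prod_{j\in V}\gamma_S(j)$, and*

$$m'(k)=\sum_{V\text{ finite}}\Gamma_S(V)\,m(k+\mathbf 1_V),\tag{4}$$

$$m(k)=\sum_{T\subset S}\xi^{|T|}\sum_{T'\subset T}(-1)^{|T\setminus T'|}m'(k-\mathbf 1_{T'}).\tag{5}$$

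*Proof.* Fix the marks of one slot. The indicator of the event defining $\pi_S(U)$ depends on $U$ only through its intersection with a finite set. That set consists of $S$ and the links $j$ with $b_{ji}=1$ for some $i\in S$. The alternating sum of the indicator over $U\subset V$ vanishes unless $V$ lies in this set, and its modulus is at most $2^{|V|}$. Independence of the marks gives the bound on $\Gamma_S$. The bound is summable over $V$, so Möbius inversion gives $\pi_S(U)=\sum_{V\subset U}\Gamma_S(V)$, also for infinite $U$.

On $\{Q_t\ge k\}$, the event defining $m'(k)$ has conditional probability $\pi_S(U)$ with $U=\{j:Q_{j,t}>k_j\}$. This proves (4). Conditioning on the set $T'$ of links in $S$ with an arrival gives

$$m(k)=\sum_{T'\subset S}\xi^{|T'|}(1-\xi)^{|S\setminus T'|}m'(k-\mathbf 1_{T'}),$$

which expands to (5). ∎

**Lemma 3.** *(a) Consider an initially empty queue $\Sigma_{t+1}=(\Sigma_t-O_t)^++B_{t+1}$ with independent $B_t\sim{\rm Bin}(n,\xi)$ and $O_t\sim{\rm Bernoulli}(h)$. Then $\mathbb P(\Sigma_t\ge l)\le e(n\xi/h)^l$.*

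*(b) For every integer $n\ge1$, the probability of $\{\hat Q_{i,t}\ge l\}$ given the marks has $L^n(\mathbb P^\Phi)$ norm at most $e^{1/n}(n\xi/h_i)^l$. Consequently,*

$$m(k)\le e\prod_{i\in S}\big(|S|\xi/h_i\big)^{k_i}.\tag{6}$$

*Proof.* (a) We may assume $x=h/(n\xi)>1$. The queue is stochastically at most $\sup_{v\ge0}H_v$, where $H_v=B_0+\sum_{t=1}^v(B_{-t}-O_{-t})$. We have $\mathbb Ex^{B}\le e^{h(1-1/x)}$ and $\mathbb Ex^{-O}\le e^{-h(1-1/x)}$. So $x^{H_v}$ is a supermartingale of initial mean at most $e$, and the maximal inequality applies.

(b) Take $n$ copies of $\hat Q_i$ with common marks and independent arrivals. The $n$th power of the norm is the probability that all copies are at least $l$. Their sum is dominated by the queue in (a) with $h=h_i$, so this probability is at most $e(n\xi/h_i)^{nl}$. Given the marks, the dominant queues are independent, and Hölder's inequality with $n=|S|$ gives (6). ∎

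### B. Distribution of Service Rate

Let $p<1$. For nonempty $S$ we then have $d_S\ge s(1-p)^{|S|-1}>0$. Define coefficients by $c_n(0)=\mathbb 1\{n=0\}$, by $c_n(k)=0$ for $|k|>n$, and otherwise by

$$d_S\,c_n(k)=\sum_{V\ne\emptyset}\Gamma_S(V)\,c_n(k+\mathbf 1_V)+\sum_{\emptyset\ne T\subset S}\ \sum_{T'\subset T}(-1)^{|T\setminus T'|}c'_{n-|T|}(k-\mathbf 1_{T'}).\tag{7}$$

Here $c_n'$ is obtained from $c_n$ as $m'$ is obtained from $m$ in (4). The recursion is explicit when run upward in $n$ and downward in $|k|$.

The leading term involves the *pair factor* $\chi$ and the shot noise $Y$ given by

$$\chi(g,g')=\frac{2-s}{2-p(g+g')-s(1-g)(1-g')},\qquad K(z)=g_{z0}\,\chi(g_{z0},g_{0z}),\qquad Y=\sum_{j\ne0}K(z_j).\tag{8}$$

The denominator equals $2-s-(p-s)(g+g')-sgg'$. Hence $1<\chi\le(1-s/2)/(1-p)$ on $(0,1]^2$.

**Theorem 1.** *Let $p<1$, with all other parameters arbitrary.*

*(i) There are functions $M_n$ and $Z_N$ of $\Phi$, not depending on $\xi$ and with finite moments of all orders, such that almost surely*

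$$\Big|\mu_0-\beta-\sum_{n=1}^NM_n\xi^n\Big|\le Z_N\,\xi^{N+1}\qquad\text{for all }N\ge0,\ \xi\in(0,1).\tag{9}$$

*The series $\beta+\sum_nM_n\xi^n$ is the formal reciprocal of $p\sum_{n\ge0}c_{n+1}(\mathbf 1_0)\xi^n$. In particular, $M_1=-Y$.*

*(ii) For every $\epsilon>0$, uniformly in $u$ as $\xi\to0$,*

$$F_\theta(u)=\frac12+\int_0^\infty{\rm Im}\Big\{\exp\Big(-\frac{{\rm i}\omega(\beta-u)}\xi-\lambda\int\big(1-e^{{\rm i}\omega K(z)}\big)dz\Big)\Big\}\frac{d\omega}{\pi\omega}+O(\xi^{1-\epsilon}).\tag{10}$$

*Proof.* See Appendix A. ∎

To compare with [1, Theorem 1], note that its auxiliary function $\mathcal H_\theta$ has the form $\xi/(p(1-pg))$. Summing its binomial series and applying the PGFL turns its fixed-point equation into

$$\tilde\mu\overset d=\beta\prod_{j\ne0}(1-x_j),\qquad x_j=g_{j0}\min\Big\{p,\frac\xi{(1-pg_{0j})\tilde\mu_j}\Big\},\tag{11}$$

where the $\tilde\mu_j$ are i.i.d. copies of $\tilde\mu$, independent of $\Phi$.

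**Corollary 1.** *Let $p<1$. For each $\xi$, let $\tilde F_\theta$ be the distribution function of any solution of (11) in $[0,1]$. With $\tilde Y=\sum_{j\ne0}g_{j0}/(1-pg_{0j})$,*

$$\lim_{\xi\to0}\sup_u|\tilde F_\theta(u)-F_\theta(u)|=\sup_x|\mathbb P(\tilde Y\le x)-\mathbb P(Y\le x)|>0.$$

*Proof.* By (11), $\tilde\mu$ stochastically dominates $h_0/p$. By the PGFL, its negative moments are therefore bounded uniformly in $\xi$. Thus $\mathbb E(\sum_jx_j)^2=O(\xi^2)$ and $\tilde\mu\to\beta$ in probability. Uniform integrability and dominated convergence give $\mathbb E|\beta\sum_jx_j/\xi-\tilde Y|\to0$. Hence $(\beta-\tilde\mu)/\xi$ converges in law to $\tilde Y$.

By (9), $(\beta-\mu_0)/\xi\to Y$. Both limits have densities by Step 4 of Appendix A, so the distribution functions converge uniformly.

When $z$ is close to the reversed link $(y_0,X_0)$, both $g_{z0}$ and $g_{0z}$ are close to one. So the Lévy measure of $\tilde Y$ charges every neighborhood of $1/(1-p)$. That of $Y$ vanishes above $(1-s/2)/(1-p)$. The two laws therefore differ. ∎

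**Remark 1.** Appendix A also gives $a_j=\xi/s$ to first order. The independence formula $\beta\prod_j(1-pg_{j0}a_j)$ of [1, Lemma 3] thus corresponds to replacing $\chi$ by $1$. Equation (11) replaces $\chi$ by $1/(1-pg')$, as if the typical link had always been busy. The true factor accounts for the finite time that two links spend busy together.

### C. Stable Region and AoI

Theorem 1 describes the bulk of the distribution. Its lower tail comes from groups of links that jam one another. For $p<1$, let

$$\ell(x)=-\ln\Big(1-\frac p{1+x^\alpha/(\theta r^\alpha)}\Big),\qquad \kappa=\sup_{n\ge1}\ \sup_{z_1,\dots,z_n}\ \min_{i\le n}\frac1n\sum_{j=1}^n\ell(\|X_j-y_i\|),\tag{12}$$

where the $z_i=(X_i,y_i)$ range over links of length $r$. Then

$$\tfrac12\big(\ell(0)+\ell(r)\big)\le\kappa\le\tfrac23\ell(0)+\tfrac13\ell(r/3)<\ell(0).\tag{13}$$

The lower bound comes from a link and its reverse. For the upper bound, at least one of $\|X_i-y_j\|$, $\|X_k-y_j\|$, $\|X_k-y_i\|$ is $r/3$ or more. Average over all triples $(i,j,k)$.

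**Theorem 2.** *The fraction $F_\theta(\xi/p)$ of unstable links is positive for every $\xi>0$. Let $\xi\to0$ and write $L=\ln(1/\xi)$.*

*(i) If $p<1$, then for every $c\in(0,1)$, uniformly in $u\in[\xi/p,\ \beta-\xi^c]$,*

$$\ln F_\theta(u)\sim-\frac{L\ln L}\kappa.$$

*(ii) If $p=1$, then*

$$F_\theta(\xi)\sim\frac8{3\pi}\,\lambda r^2\Big(\frac{\theta\xi}\beta\Big)^{3/\alpha}.$$

*Proof.* See Appendices B and C. ∎

The unstable fraction is nondecreasing in $\xi$ by (1). Inverting Theorem 2 gives the following.

**Corollary 2.** *Let $\xi_{\rm c}(\varepsilon)$ be the supremum of the rates at which the unstable fraction is at most $\varepsilon$. As $\varepsilon\to0$,*

$$\ln\frac1{\xi_{\rm c}}\sim\frac{\kappa\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\quad(p<1),\qquad \xi_{\rm c}\sim\frac\beta\theta\Big(\frac{3\pi\varepsilon}{8\lambda r^2}\Big)^{\alpha/3}\quad(p=1).$$

**Remark 2.** The dominant system [4], [8] bounds the unstable fraction by $\mathbb P(h_0\le\xi)$. Placing transmitters near $y_0$ shows that this bound is at least $\exp(-(1+o(1))L\ln L/\ell(0))$ for $p<1$, and at least $\xi^{2/\alpha}/C$ for $p=1$. By Theorem 2 and (13), its exponent is not sharp in either case.

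**Theorem 3.** *(i) For all parameters, $A^{\rm ave}_{\rm F}=A^{\rm p}_{\rm F}=\infty$.*

*(ii) If $p<1$, the average AoI of link $0$ under LCFS-PR differs from $1/\xi+1/s-1+\xi pY/s^2$ by at most $Z\xi^2$, where $Z=Z(\Phi)$ has finite moments of all orders. Hence*

$$A^{\rm ave}_{\rm L}=\frac1\xi+\frac1s-1+\frac{\xi p\lambda}{s^2}\int K(z)\,dz+O(\xi^2).$$

*Proof.* See Appendix D. ∎

Part (i) follows directly from the presence of unstable links, a phenomenon already pointed out in [4], [8].

## IV. Numerical Illustration

Without noise, (8) reduces to $\chi=(1-\frac p{2-p}gg')^{-1}$. The table evaluates the three pair factors in this case at $p=0.6$, the access probability used in [1].

| $(g,g')$ | Independent queues | Fixed point of [1] | Exact |
|---|---|---|---|
| $(1/2,1/2)$ | 1 | 1.43 | 1.12 |
| $(1,1)$ | 1 | 2.50 | 1.75 |

These factors shift the success probability on the scale $\xi$, which is also the width of its distribution. This is why the error in Corollary 1 does not vanish, although both distributions concentrate at $\beta$.

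## V. Conclusion

For $p<1$ and small $\xi$, the bulk of the meta distribution is governed by an explicit pair factor, and its lower tail by mutually jamming groups of about $\ln(1/\xi)/\kappa$ links. For $p=1$, light-traffic instability is governed by two links facing in opposite directions. Solving (4)–(5) at moderate loads, and deciding when the stationary regime is unique, are not settled here.

## Appendix

### A. Proof of Theorem 1

**Step 1: error terms.** Let $\langle i\rangle=1+\|y_i\|$ and $\langle k\rangle=\max_{i\in S}\langle i\rangle$, with $\langle k\rangle=1$ for $k=0$. We write $x(k,\xi)=O_*(\xi^n)$ if, for every $\epsilon>0$ and every bound on $|k|$, there is a $Z(\Phi)$ with all moments finite such that

$$|x(k,\xi)|\le Z\langle k\rangle^\epsilon\xi^n\quad\text{for all such }k\text{ and all }\xi\in(0,1).$$

These estimates can be added and multiplied. Put $\epsilon_0=(\alpha-2)/2$ and

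$$W_i=\sum_{j\ne i}g_{ji}(1+\|y_j-y_i\|)^{\epsilon_0}.$$

The summand is a bounded and integrable function of link $j$. By the Mecke formula and the PGFL, $\mathbb E\sum_i(e^{bW_i}\langle i\rangle^{-\epsilon})^q<\infty$ for all $b>0$ and $q>2/\epsilon$. Hence $e^{bW_i}=O_*(1)$. Since $1/h_i\le s^{-1}e^{W_i/(1-p)}$, (6) gives

$$1/h_i=O_*(1),\qquad m(k)=O_*(\xi^{|k|}).\tag{14}$$

We have $\langle j\rangle\le\langle i\rangle(1+\|y_j-y_i\|)$. So for $\epsilon\le\epsilon_0$ and fixed $v$,

$$\sum_{|V|=v}\langle k+\mathbf 1_V\rangle^\epsilon\prod_{j\in V}\gamma_S(j)\le\langle k\rangle^{(v+1)\epsilon}\Big(2\sum_{i\in S}(1+W_i)\Big)^v.\tag{15}$$

Summation against $\Gamma_S(V)$ over $|V|=v$ therefore preserves $O_*(\xi^n)$.

Every set of at least $v$ links contains a set of exactly $v$ links, and $m$ is nonincreasing. Hence

$$\sum_{|V|\ge v}|\Gamma_S(V)|\,m(k+\mathbf 1_V)\le e^{\sum_j\gamma_S(j)}\sum_{|V|=v}m(k+\mathbf 1_V)\prod_{j\in V}\gamma_S(j)=O_*(\xi^{|k|+v}).\tag{16}$$

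**Step 2: induction.** We claim that for every $n\ge0$,

$$c_n(k)=O_*(1),\qquad m(k)=\sum_{l=0}^nc_l(k)\xi^l+O_*(\xi^{n+1}).\tag{17}$$

This is trivial for $k=0$ and follows from (14) for $|k|>n$. In particular it holds for $n=0$.

Assume it up to order $n-1$. By (4), (15) and (16), $m'$ has the corresponding expansion to order $n-1$, with coefficients $c'_l$. Separating the terms $V=\emptyset$ in (4) and $T=\emptyset$ in (5) gives

$$d_S\,m(k)=\sum_{V\ne\emptyset}\Gamma_S(V)m(k+\mathbf 1_V)+\sum_{\emptyset\ne T\subset S}\xi^{|T|}\sum_{T'\subset T}(-1)^{|T\setminus T'|}m'(k-\mathbf 1_{T'}).$$

The second sum has an expansion to order $n$, because every term carries a factor $\xi$. For the first sum, use descending induction on $|k|=n,\dots,1$. The terms with $|k|+|V|>n$ total $O_*(\xi^{n+1})$ by (16). The others have already been expanded, and (15) applies to them. Divide by $d_S\ge s(1-p)^{|S|-1}$. The resulting coefficients are those of (7), which proves (17).

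**Step 3: the success probability.** Let $P_N$ be the formal reciprocal in the theorem, truncated at degree $N$. Its coefficients are $O_*(1)$, since $pc_1(\mathbf 1_0)=1/\beta$. By (17), $P_N\cdot pa_0/\xi=1+O_*(\xi^{N+1})$. As $a_0\ge\xi$, it follows that $\xi/(pa_0)=P_N+O_*(\xi^{N+1})$.

By Lemma 1, $\mu_0=\xi/(pa_0)$ unless $h_0\le\xi$. Both quantities lie in $[0,1/p]$, so they always differ by at most $p^{-1}(\xi/h_0)^{N+1}$. This proves (9).

To compute $M_1$, note that $\Gamma_{\{0\}}$ takes the values $1-s$, $s$ and $spg_{j0}$ at $\emptyset$, $\{0\}$ and $\{j\}$. With $\chi_j=\chi(g_{j0},g_{0j})$, inclusion–exclusion gives

$$d_{\{0,j\}}=s(1-pg_{j0})+s(1-pg_{0j})-s^2(1-g_{j0})(1-g_{0j})=\frac{s(2-s)}{\chi_j}.\tag{18}$$

Then (7) gives, in turn,

$$c_1(\mathbf 1_i)=\frac1s,\quad c_1'(\mathbf 1_i)=\frac{1-s}s,\quad c_2(2\cdot\mathbf 1_0)=\frac{1-s}{s^2},\quad c_2(\mathbf 1_{0j})=\frac{1+2(1-s)/s}{d_{\{0,j\}}}=\frac{\chi_j}{s^2},$$

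$$s\,c_2(\mathbf 1_0)=s\,c_2(2\cdot\mathbf 1_0)+sp\sum_{j\ne0}g_{j0}\,c_2(\mathbf 1_{0j})-\frac{1-s}s=\frac{pY}s.$$

Thus $pa_0/\xi=1/\beta+\xi Y/\beta^2+O_*(\xi^2)$, and $M_1=-Y$.

**Step 4: the distribution.** By the PGFL,

$$\mathbb Ee^{{\rm i}\omega Y}=\exp\Big(-\lambda\int(1-e^{{\rm i}\omega K(z)})\,dz\Big).$$

At infinity $K(z)\asymp\|y\|^{-\alpha}$. So for large $|\omega|$ we have $1/C\le|\omega|K\le1$ on an annulus with area of order $|\omega|^{2/\alpha}$. The characteristic function therefore has modulus at most $\exp(-|\omega|^{2/\alpha}/C)$, and $Y$ has a bounded density. The same argument applies to $\tilde Y$.

By (9), $|(\beta-\mu_0)/\xi-Y|\le Z_1\xi$. Markov's inequality gives $\mathbb P(Z_1>\xi^{-\epsilon})=O(\xi)$. Hence $F_\theta(u)=\mathbb P(Y\ge(\beta-u)/\xi)+O(\xi^{1-\epsilon})$, uniformly in $u$. Gil-Pelaez inversion [18] gives (10). ∎

### B. Proof of Theorem 2 for $p<1$

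We first record a standard saturation argument [15], valid also for $p=1$.

**Lemma 4.** *Let $S$ be a finite set of at least two links with $s\prod_{j\in S\setminus\{i\}}(1-pg_{ji})<\xi$ for all $i\in S$. Then every link of $S$ is unstable.*

*Proof.* Let $O^S$ be the opportunities computed with busy set $S$. The vectors $(B_{i,t+1}-O^S_{i,t})_{i\in S}$ are i.i.d. They have positive mean in every coordinate and equal $(1,\dots,1)$ with positive probability.

So with positive probability, every link of $S$ has an arrival in slot $0$, and all partial sums stay nonnegative and tend to infinity. On this event, by induction on $t$, the links of $S$ stay busy and $O_{i,t}\le O^S_{i,t}$. Hence $Q_{i,t}\to\infty$, which has probability zero for a finite stationary sequence. ∎

Write $\ell_{ji}=\ell(\|X_j-y_i\|)=-\ln(1-pg_{ji})$.

**Lower bound.** Fix $\kappa'\in(0,\kappa)$ and choose links $z_1,\dots,z_n$ whose value in (12) exceeds $\kappa'$. By continuity and a rigid motion, we may take them distinct, with $z_1$ the typical link. Choose small disjoint neighborhoods $U_j$ of the $z_j$ such that, for every $i$,

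$$\sum_{j=1}^n\ \inf_{(X',y')\in U_j,\ (X,y)\in U_i}\ell(\|X'-y\|)\ge n\kappa'.$$

Suppose each $U_j$ contains exactly $v=\lceil L/(n\kappa')\rceil+2$ Poisson links. Together with link $0$ they form a set $S$ with $\sum_{j\in S\setminus\{i\}}\ell_{ji}\ge(v-1)n\kappa'>L$ for all $i\in S$. Lemma 4 gives

$$F_\theta(\xi/p)\ge\prod_{j=1}^ne^{-\lambda|U_j|}\frac{(\lambda|U_j|)^v}{v!}=\exp\big(-(1+o(1))L\ln L/\kappa'\big).$$

The product is positive for every $\xi$. Now let $\kappa'\uparrow\kappa$.

**Upper bound.** It suffices to bound $F_\theta(\beta-\xi^c)$. Fix $\epsilon\in(0,1)$ and set

$$\eta=\tfrac13\min(\epsilon,1-c),\quad M=\lceil2\ell(0)/(\kappa\eta)\rceil,\quad R=\ln L,\quad\Lambda=\xi^{-2/(\alpha-2)}.$$

For small $\xi$, consider three conditions on $\Phi$.

1. Every $i$ with $\|y_i\|\le2\Lambda$ satisfies $\sum_{j:\|y_j-y_i\|>R}\ell_{ji}\le L/\sqrt R$.
2. $\sum_{j:\|y_j\|>\Lambda}g_{j0}\le\xi$.
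3. For every $j\ne0$ with $\|y_j\|\le\Lambda$, at most $(1-\epsilon)L/\kappa$ receivers lie within distance $MR$ of $\{y_0,y_j\}$.

For the first two, apply Chernoff's bound with parameters $R^2$ and $\xi^{-2}$, which make each scaled summand at most one. With the Mecke formula, the failure probabilities are at most $C\Lambda^2e^{CR^2-R^{3/2}L}$ and $Ce^{-1/\xi}$. The third involves, apart from the two given links, a Poisson count of mean $O(R^2)$. Since $\Lambda^2=e^{O(L)}$, the total failure probability is at most

$$\exp\big(-(1-\epsilon-o(1))L\ln L/\kappa\big).$$

As $\epsilon$ is arbitrary, it remains to show that the three conditions force $\mu_0>\beta-\xi^c$.

Fix $j\ne0$ with $\|y_j\|\le\Lambda$. Group the receivers into shells according to whether their distance from $\{y_0,y_j\}$ lies in $(lR,(l+1)R]$, for $0\le l<M$. Some shell $l$ holds at most $L/(\kappa M)$ receivers. Let $\mathcal W$ consist of the links whose receivers are within distance $lR$ of $\{y_0,y_j\}$. It contains $0$ and $j$, and $n=|\mathcal W|\le(1-\epsilon)L/\kappa$.

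For $i\in\mathcal W$, the links outside $\mathcal W$ contribute at most $\ell(0)L/(\kappa M)+L/\sqrt R$ to $\sum_{i'}\ell_{i'i}$. Hence, for small $\xi$,

$$s\prod_{i'\notin\mathcal W}(1-pg_{i'i})\ge\xi^\eta.$$

Let $\Sigma_t=\sum_{i\in\mathcal W}Q_{i,t}$. By (12), every nonempty $S\subset\mathcal W$ contains a link $i$ with $\sum_{i'\in S\setminus\{i\}}\ell_{i'i}\le\kappa|S|$. Apply this to the busy links of $\mathcal W$. Whenever $\Sigma_t\ge1$, the conditional probability of a departure from $\mathcal W$ is at least

$$\xi^\eta e^{-\kappa\min(\Sigma_t,n)}\ge\xi^{1-2\eta}.\tag{19}$$

Coupling slot by slot from the empty state, $\Sigma$ is stochastically dominated by the queue of Lemma 3(a) with $h=\xi^{1-2\eta}$. So the stationary $\Sigma$ is finite. With $v_0=\lceil2/\eta\rceil$ and $\xi$ small,

$$\mathbb P^\Phi(\Sigma\ge v_0)\le e(n\xi^{2\eta})^{v_0}\le\xi^2.$$

For $1\le v<v_0$, upward and downward crossings of level $v$ are equally likely. So (19) gives

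$$\mathbb P^\Phi(\Sigma=v)\,\xi^\eta e^{-\kappa v_0}(1-n\xi)\le\mathbb P^\Phi(\Sigma_t<v\le\Sigma_{t+1}).$$

The right side is at most $n\xi$, so $\mathbb P^\Phi(\Sigma\ge1)\le CL\xi^{1-\eta}$. For $v\ge2$ it is also at most $n\xi\,\mathbb P^\Phi(\Sigma\ge1)+(n\xi)^2$. Therefore

$$m(\mathbf 1_{0j})\le\mathbb P^\Phi(\Sigma\ge2)\le CL^2\xi^{2-2\eta}.$$

Conditions 1 and 3 give $\sum_jg_{j0}\le CL$. Use $a_0\ge\xi$ for $\|y_j\|\le\Lambda$, and $m(\mathbf 1_{0j})\le a_0$ for the other links. Then (2) and condition 2 give, for small $\xi$,

$$\beta-\mu_0\le\sum_{j\ne0}g_{j0}\frac{m(\mathbf 1_{0j})}{a_0}\le CL^3\xi^{1-2\eta}+\xi<\xi^c.\qquad∎$$

### C. Proof of Theorem 2 for $p=1$

For a link $z=(X,y)$, put $x=\|X-y_0\|$ and $x'=\|X_0-y\|$. Let $\mathcal V(t,t')$ be the $dz$-measure of $\{x\le t,\ x'\le t'\}$. Choosing first $X$ and then the direction gives $\mathcal V\le Ct^2t'$. Symmetrically $\mathcal V\le Ctt'^2$, so

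$$\mathcal V(t,t')\le C(tt')^{3/2}.\tag{20}$$

Suppose the direction of $z$ differs by an angle $\psi$ from that of the reversed typical link. Then $x,x'\le t$ confines $X$ to the intersection of two discs of radius $t$ whose centers are $2r|\sin(\psi/2)|$ apart. The area of such an intersection, integrated over the signed separation of the centers, is $\int_{-t}^t4(t^2-v^2)\,dv=16t^3/3$. Hence

$$\mathcal V(t,t)\sim\frac1{2\pi r}\cdot\frac{16t^3}3=\frac{8t^3}{3\pi r}\qquad(t\to0).\tag{21}$$

**Lower bound.** We use a two-link subsystem, an idea from [4]. Let $t_\xi=r(\theta\xi/\beta)^{1/\alpha}$. Any link with $x,x'\le t_\xi$ forms with link $0$ a set satisfying Lemma 4. So $F_\theta(\xi)\ge1-e^{-\lambda\mathcal V(t_\xi,t_\xi)}$. This is positive and has the claimed asymptotics.

**Upper bound, Step 1: an unstable link has a heavily loaded neighbor.** Let $\epsilon=1/300$ and $J=\{j:\|X_j-y_0\|\le r/4\}$. Suppose that link $0$ is unstable and $a_j<\xi^\epsilon$ for all $j\in J$. By (3), either $|J|\ge\xi^{-\epsilon}/2$ or

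$$\beta\prod_{j\notin J\cup\{0\}}(1-g_{j0})\le2\xi.$$

Both events have probability $O(\xi^2)$, because $|J|$ is Poisson and the product has all negative moments. Otherwise, by Lemma 1, some $j\in J$ has $h_j\le\xi^{1-\epsilon}$. The Mecke formula gives

$$F_\theta(\xi)\le O(\xi^2)+\lambda\int_{x\le r/4}\mathbb P(E_z)\,dz,\tag{22}$$

where $E_z$ is the event that, in $\Phi\cup\{z\}$, link $0$ is unstable and $h_z\le\xi^{1-\epsilon}$.

**Step 2: the neighbor is nearly the reversed link.** Let $\Pi_0$ and $\Pi_z$ be the products of $1-g_{j0}$ and $1-g_{jz}$ over the Poisson links $j$. On $E_z$, both $\beta(1-g_{z0})\Pi_0$ and $\beta(1-g_{0z})\Pi_z$ are at most $\xi^{1-\epsilon}$.

For $q=7/(4\alpha)$, the PGFL gives $\mathbb E(\Pi_0\Pi_z)^{-q}\le C$ uniformly in $z$. Indeed, its integrand has two singularities of the integrable order $7/4$, at points at least $3r/4$ apart.

Put $x_*=\xi^{(1-\epsilon)/\alpha}$. On the domain of (22) we have $1-g_{z0}\asymp x^\alpha$ and $1-g_{0z}\asymp x'^\alpha$. Since $\Pi_0,\Pi_z\le1$, Markov's inequality gives

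$$\mathbb P(E_z)\le C\min(1,x_*/x)^{7/4}\min(1,x_*/x')^{7/4}.$$

Classify $z$ by the least integers $a,b\ge0$ with $x\le2^ax_*$ and $x'\le2^bx_*$. By (20), each class contributes at most $Cx_*^32^{-(a+b)/4}$ to (22). Let $\Delta=\xi^{(1-17\epsilon)/\alpha}$. The links with $\max(x,x')>\Delta$ then contribute at most

$$Cx_*^3(x_*/\Delta)^{1/4}=C\xi^{(3+\epsilon)/\alpha}.$$

**Step 3: all other links are negligible.** The remaining links $z$ have measure at most $C\Delta^3=C\xi^{(3-51\epsilon)/\alpha}$. In $\Phi\cup\{z\}$, let

$$D=\sum_{j\ne0,z}(g_{j0}+g_{jz})a_j.$$

Lemma 1 gives $a_j\le(\xi/h_j)^{1/(2\alpha)}$. Apply the Mecke formula to $D$. The factors of $h_j^{-1/(2\alpha)}$ due to Poisson links have a finite, constant mean. Those due to links $0$ and $z$ are together at most

$$C(1+\|y_j-X_0\|^{-1/2})(1+\|y_j-X\|^{-1/2}).$$

This is integrable against $g_{j0}+g_{jz}$, uniformly in $z$. Thus $\mathbb ED\le C\xi^{1/(2\alpha)}$ and $\mathbb P(D>\xi^{1/(4\alpha)})\le C\xi^{1/(4\alpha)}$. Since $51\epsilon<1/4$, this event contributes $o(\xi^{3/\alpha})$ to (22).

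On the rest of $E_z$, apply (3) with $(i,U)=(0,\{z\})$, $(0,\emptyset)$ and $(z,\{0\})$:

$$\xi\ge\beta(1-g_{z0})(1-D),\qquad\xi\ge\beta(1-a_z-D),\qquad\xi\ge\beta(1-g_{0z})(a_z-D).$$

The second inequality gives $a_z\ge1-o(1)$. The other two then force $x,x'\le(1+o(1))t_\xi$, with a deterministic $o(1)$. By (21), the bound (22) matches the lower bound. ∎

### D. Proof of Theorem 3

**(i)** Under FCFS the age is at least the backlog, once a packet has been delivered. For an unstable link, the proof of Lemma 1 shows that the slots with backlog below any fixed level have density zero. Deliveries have density at least $h_0>0$. So both age metrics of that link are infinite. By Theorem 2 this happens with positive probability.

**(ii)** Under LCFS-PR, $A_0(t)\le l$ exactly when slots $t-l,\dots,t-1$ contain an arrival and, in the same or a later slot, an opportunity. Applying this rule to the stationary network defines a stationary age. It dominates the actual age after an initial period. Its truncation at any level agrees with that of the actual age outside a set of slots of density zero. So the average AoI equals its mean.

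Let $\tau\ge0$ be the first arrival slot of link $0$ in the stationary network. Let $I_t=1$ from slot $\tau$ up to and including the first opportunity at or after $\tau$, and $I_t=0$ otherwise. By stationarity, the stationary age has the law of $\tau+\sum_tI_t$. For $k$ with $k_0=0$, put

$$\bar m(k)=\mathbb E^\Phi\sum_tI_t\mathbb 1\{Q_t\ge k\}.$$

The average AoI is then $1/\xi-1+\bar m(0)$.

The time $\tau$ is independent of the marks and of the queues $\hat Q_j$, $j\ne0$. Lemma 3(b) and Hölder's inequality with $n=|S|+1$ give

$$\bar m(k)\le e\sum_{t\ge0}(1-h_0)^{t/n}\prod_{i\in S}(n\xi/h_i)^{k_i}=O_*(\xi^{|k|}).\tag{23}$$

The variable $I_t$ does not depend on the marks of slot $t$, and exactly one slot with $I_t=1$ is an opportunity for link $0$. So

$$1=s\,\mathbb E^\Phi\sum_tI_t\prod_{j\ne0}(1-pg_{j0}\zeta_{j,t}).$$

Bonferroni's inequalities, (15) and (23) yield

$$\bar m(0)=\frac1s+p\sum_{j\ne0}g_{j0}\,\bar m(\mathbf 1_j)+O_*(\xi^2).\tag{24}$$

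To find $\bar m(\mathbf 1_j)$, note that the sequence $I_t\zeta_{j,t}$ has as many downward as upward jumps. When it equals one, links $0$ and $j$ are both busy. The conditional probability of a downward jump then differs from $d_{\{0,j\}}$ by at most

$$\xi+\mathbb 1\{Q_{j,t}\ge2\}+\sum_{i\ne0,j}(g_{i0}+g_{ij})\zeta_{i,t}.$$

By (23), the mean number of downward jumps is $d_{\{0,j\}}\bar m(\mathbf 1_j)+O_*(\xi^2)$.

An upward jump occurs either at $\tau$ or through a later arrival at the idle link $j$. The mean number of upward jumps is therefore

$$\mathbb P^\Phi(\zeta_{j,\tau}=1)+\xi\big(\bar m(0)-1\big)+O_*(\xi^2).$$

The first term is at least $\min(1,\xi/s)$, the busy probability of an isolated link. It is at most $a_j$, because $\zeta_{j,t}$ does not depend on $B_{0,t}$ and conditioning on $\tau=t$ only removes earlier arrivals. By (17), it equals $\xi/s+O_*(\xi^2)$.

Also $\bar m(0)=1/s+O_*(\xi)$ by (23) and (24). Equating the two means gives $d_{\{0,j\}}\bar m(\mathbf 1_j)=\xi(2-s)/s+O_*(\xi^2)$. By (18), $\bar m(\mathbf 1_j)=\xi\chi_j/s^2+O_*(\xi^2)$. Substitution in (24) proves the statement for link $0$, and $\mathbb EY=\lambda\int K\,dz$ gives the network formula. ∎
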